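# What Voters Can Learn from Well-Informed Candidates: A Cramér–Rao Theorem for Presidential Debates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of what two rival candidates know can reach a voter, under any arrangement of announcements, negotiation and mediation around a single debate. The challenger knows the gap in quality. The incumbent observes it with additive noise that is smooth and has a nonvanishing characteristic function. The debate has finitely many results with monotone likelihood ratios. We characterize all limits of equilibrium outcomes as the noise vanishes. If the voter can commit, a feasible outcome is attainable if and only if the slope of the challenger's winning probability in the gap equals the covariance between her election and the statistical score of the debate. If the voter cannot commit, but a mediator may control what she sees, the only further condition is that her beliefs be correct. The mere threat of a debate, which is valuable when both candidates know the gap exactly, is therefore worthless in the limit. With commitment, a bounded gap and a diffuse uniform electoral shock, the voter's least mean squared error converges to the optimal-bias Bayesian Cramér–Rao bound.

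## 1. Introduction

A debate is a short and noisy test of two people who have studied each other for months. Most of the relevant information is therefore held by the candidates, and one might hope that the maneuvering around a debate brings it out. Klunover and Morgan (2020) show that this hope fails in a simple game. A privately informed challenger and an uninformed incumbent each announce whether they will debate, the challenger always agrees, and the announcements reveal nothing.

Their result raises two questions: 1) Could some other arrangement extract the candidates' information? and 2) If so, how much of it, and must the debate actually be held?

We answer these questions for the case in which the candidates' claims can be checked against each other. The challenger knows the gap in quality and the incumbent knows it almost exactly. We allow any procedure, including vetoes, rounds of negotiation, confidential reports to a mediator and comments after the debate. The only hard evidence is the debate, which has finitely many results with monotone likelihood ratios.

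Our main result (Proposition 1) characterizes the attainable outcomes as the incumbent's noise vanishes, for a class of noise distributions that includes the normal. If the voter can commit, incentives impose a single equation. It is the identity, satisfied by every statistic of the debate, from which the Cramér–Rao inequality is derived. Thus a decision that draws on two almost perfectly informed adversaries obeys the same identity as one that draws on the debate alone. Conversely, every feasible outcome that obeys it can be approximated in all equilibria of a simple procedure. If the voter cannot commit and a mediator may control what she sees, the only further condition is that her beliefs be correct (Proposition 4).

The characterization has three consequences, each of which concerns the same limit.

First, only debates that take place matter. When both candidates know the gap exactly, the threat of a debate can sustain full revelation. With vanishing noise the threat alone achieves nothing, and a committed voter's best payoff is always discontinuous at zero noise.

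Second, the value of the candidates' information can be computed. With commitment, a bounded gap and a diffuse uniform electoral shock, the voter's least mean squared error equals the Bayesian Cramér–Rao bound of Young and Westerberg (1971). The announcements are then worth exactly the slack in that statistical inequality.

Third, announcements can inform an uncommitted voter who also watches the debate. We identify exactly the exceptional cases in which they cannot.

Section 2 sets out the model. Section 3 presents two benchmarks and the results for a committed voter. Section 4 removes commitment and section 5 concludes.

**Review of the literature**

The closest results concern adversaries who face no outside evidence. Kattwinkel, Niemeyer, Preusser and Winter (2026) and Kartik, Squintani and Tinn (2026) study constant-sum settings with type-independent payoffs. They show that all types of a player obtain the same expected payoff. They also show that, under a full-rank or completeness condition, incentive compatible decisions are constant. A debate makes payoffs depend on types, so those results do not apply here. Our equation measures how far a given piece of evidence relaxes the first of them, and one step of our proof is a local analogue of their completeness argument.

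Kattwinkel (2020) and Silva (2020) study noisy evidence with a single informed agent. Gibbons (1988) studies an arbitrator who has a noisy signal and learns from the offers of two equally informed parties. Cross-checking two experts can produce full revelation (Krishna and Morgan, 2001), and its robustness to noise is examined by Battaglini (2002) and Ambrus and Lu (2014). In those cheap-talk models a disagreement can be made costly for both experts, which is impossible in an election. To our knowledge, the outcomes attainable with two nearly perfectly informed adversaries and noisy evidence have not been characterized before.

The statistical tools are classical. The optimal-bias bound is due to Young and Westerberg (1971) and was developed by Ben-Haim and Eldar (2009). Our contribution on this point is that it is the exact value of an incentive problem. Our procedure settles disagreements with the one-sided tests of Karlin and Rubin (1956), in a manner reminiscent of final-offer arbitration.

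## 2. The Model

An incumbent and a challenger compete for office. Let $q$ be the challenger's quality minus the incumbent's. It has a finite mean and a positive, continuously differentiable density $p$ on an open interval $Q$, which may be unbounded.

The challenger knows $q$. The incumbent privately observes $t=q+\delta\eta$, where $\delta>0$ and $\eta$ is independent noise with density $\varphi$. We assume that $\varphi$ has a bounded continuous derivative, that $\int(1+|\eta|)|\varphi'(\eta)|d\eta<\infty$, and that the characteristic function of $\eta$ has no real zero. Normal, logistic and Cauchy noise all qualify. We write $\delta=0$ when the incumbent knows $q$ and $\delta=\infty$ when she has no signal.

A debate can be held at most once. Its result is $s\in\{1,\dots,n\}$ with probability $\theta_s(q)>0$, where $n\geq2$ and $\theta=(\theta_1,\dots,\theta_n)$ is continuously differentiable. Given $q$, the result is independent of everything that precedes the debate. The *score* of result $s$ is $\sigma_s=\theta_s'/\theta_s$. Higher results are better news about the challenger:

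(1) $\sigma_1(q)\leq\dots\leq\sigma_n(q)$ and $\sigma_1(q)<\sigma_n(q)$ for all $q\in Q$.

The Fisher information of the debate is $I=\sum_s\theta_s\sigma_s^2$. If there is no debate, we write $s=0$ and $\sigma_0=0$. The setting of Klunover and Morgan corresponds to $n=2$ and $\delta=\infty$.

*2.1 The voter*

The voter receives $q-\varepsilon$ if she elects the challenger and zero otherwise. The shock $\varepsilon$ is independent of everything else and is realized on Election Day. It has a finite mean and a continuous distribution function $G$ that is strictly increasing on $Q$.

The voter elects the challenger when $\varepsilon$ is below a cutoff $m$, which happens with probability $x=G(m)\in[0,1]$. Her expected payoff given $q$ and $x$ is:

(2) $qx-c(x)$, where $c(x)=\int_0^xG^{-1}(y)dy$.

The function $c$ is continuous and strictly convex.

A *Bayesian* voter sets $m$ equal to her expectation of $q$. Off the equilibrium path she may hold any belief on the closure of $Q$. A *committed* voter lets the procedure set $x$, as an arbitrator who is bound by rules would.

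*2.2 Timeline*

A *plan* specifies whether the debate is held, together with a vector $z\in[0,1]^n$. If the debate is held, then $x=z_s$. If it is not, all coordinates of $z$ are equal and $x$ is their common value. A *procedure* has the following form:

1. Each candidate observes her information and chooses a message from a standard Borel set.
2. A plan is drawn from a lottery that depends measurably on the messages.
3. The plan is carried out.
4. The shock is realized and the election is held.

A message can be a complete strategy in an extensive game. This form therefore covers any exchange before or after the debate, with or without a mediator.[1] With a Bayesian voter, the procedure specifies what she observes, and $z$ is generated by her response.

---

[1] It also covers vetoes. The equilibria we construct survive if either candidate may publicly refuse to debate. A committed voter answers a refusal by electing the rival, and a Bayesian voter by adopting a sufficiently unfavorable belief.

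---

*2.3 Candidates*

The challenger maximizes the expectation of $x$ and the incumbent minimizes it. We consider Bayesian equilibria, possibly mixed, in which almost every type best responds.

An *outcome* is a joint distribution of $(q,s,x)$. It is *feasible* if $q$ has density $p$ and there is a function $\rho$ such that $\Pr(s=j|q)=\rho(q)\theta_j(q)$ for $j\geq1$. Thus $\rho(q)$ is the probability of a debate. A *limit outcome* is a weak limit of equilibrium outcomes along a sequence of positive $\delta$ that tends to zero. The procedure may change along the sequence and may be tailored to $\varphi$. Equilibrium outcomes are feasible, and so are their weak limits.

## 3. Results

*3.1 Two benchmarks*

Suppose the debate is always held, and the voter sees its result and nothing else. We call this the *silent debate* and write $M_s=E[q|s]$ for the resulting expectation. By (1), $\theta_n$ is strictly increasing and $\theta_1$ is strictly decreasing, so $M_1<E[q]<M_n$.

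***Lemma 1*** *Let the voter be Bayesian and let $n=2$.*

*(i) Let $\delta=\infty$. If the debate is always held and its result is public, then $m=M_s$ almost surely in every equilibrium of every procedure.*

*(ii) Let $\delta=0$, let $q$ and $\varepsilon$ be uniform on $(-\frac12,\frac12)$, and let $\theta_2(q)=\frac12+q$. Then some procedure has an equilibrium in which the voter learns $q$ and no debate is held.*

Proofs are in the appendix. Part (i) shows that, against an uninformed incumbent, even a mediator cannot add anything to a mandatory public debate. Part (ii) suggests that an informed incumbent might change everything. We now ask what remains of this when her information is slightly noisy.

*3.2 Equilibrium*

Let $u(q)=E[x|q]$ be the challenger's winning probability. A feasible outcome satisfies the *score equation* if $u$ has a locally absolutely continuous version and:

(3) $u'(q)=E[x\,\sigma_s(q)\,|\,q]$ for almost all $q$.

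***Proposition 1*** *Let the voter be committed.*

*(i) A feasible outcome is a limit outcome if and only if it satisfies the score equation.*

*(ii) For every weak neighborhood of such an outcome there is a procedure, independent of $\delta$ and $\varphi$, with the following property. For all sufficiently small $\delta>0$ it has an equilibrium, and all of its equilibrium outcomes lie in the neighborhood.*

The intuition for necessity is as follows. An increase in $q$ changes the challenger's message, the incumbent's message and the distribution of the result. The candidates optimize the same quantity in opposite directions, so the first two changes should have no first-order effect on it. The third effect is the right-hand side of (3).

This reasoning is incomplete, and Lemma 1(ii) shows that it is false at $\delta=0$. For $\delta>0$ the difficulty is that the incumbent optimizes given $t$ rather than $q$. Her error is of order $\delta$, but the procedure can react to her message with a slope of order $1/\delta$. We show that the leftover term vanishes nonetheless. On the scale of $\delta$, an understatement by the challenger has the same average effect as an equal overstatement by the incumbent. Since neither is profitable, that effect must be zero.

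For sufficiency, each candidate reports a value of $q$, and the procedure normally treats the midpoint as true. With a probability that increases in the disagreement, it instead uses the debate to test one report against the other. The score equation implies that this test favors a truthful candidate.

Given $q$, the score has mean zero and variance $\rho I$. Hence (3) and the Cauchy–Schwarz inequality give:

(4) $u'(q)^2\leq\rho(q)\,I(q)\,\mathrm{Var}(x|q)$.

Better challengers can therefore win more often only if debates are actually held and their random results move the election. On any interval of gaps without debates, the winning probability is constant.

*3.3 Information analysis*

Let $W(\delta)$ be the supremum of a committed voter's expected payoff over all procedures and equilibria. Let $W_S$ be her payoff from the silent debate. Define:

(5) $\tau_s(q)=\dfrac{1}{p(q)\theta_s(q)}\displaystyle\int_{y>q}(y-M_s)p(y)\theta_s(y)dy$.

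This positive function is known as the Stein kernel of the posterior distribution after result $s$.

***Proposition 2***

*(i) As $\delta\downarrow0$, $W(\delta)$ converges to the maximum $W^*$ of $E[qx-c(x)]$ over feasible outcomes that satisfy (3).*

*(ii) $W_S\leq W^*<W(0)$.*

*(iii) $W^*=W_S$ if and only if $\tau_1=\dots=\tau_n$.*

In the example of Lemma 1(ii), $\tau_1(q)=\tau_2(q)=(\frac14-q^2)/3$. The voter can learn everything at $\delta=0$, but as $\delta\downarrow0$ her gain from the best procedure over the silent debate tends to zero.

The value has an explicit form when $Q$ is bounded and $\varepsilon$ is uniform on an interval $[-\Lambda,\Lambda]$ that contains $Q$. We may then take $m\in[-\Lambda,\Lambda]$, and the voter's shortfall from full information is $E(m-q)^2/(4\Lambda)$. We also allow a debate to cost $\kappa\geq0$, in units of squared error. Let $\ell(\delta,\Lambda)$ be the infimum of $E(m-q)^2+\kappa\Pr(s\neq0)$ over all procedures and equilibria with a committed voter.

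***Proposition 3*** *If $Q$ is bounded and $\varepsilon$ is uniform on $[-\Lambda,\Lambda]$, then:*

(6) $\displaystyle\lim_{\Lambda\to\infty}\lim_{\delta\downarrow0}\ell(\delta,\Lambda)=\inf_{f,\rho}\int_Q\left[(f(q)-q)^2+\frac{f'(q)^2}{\rho(q)I(q)}+\kappa\rho(q)\right]p(q)dq,$

*where $f$ is locally absolutely continuous, $\rho:Q\to[0,1]$ is measurable, and $0/0=0$.*

Here $f(q)$ is the expected cutoff. When $\kappa=0$ we can take $\rho=1$, and (6) is the optimal-bias Bayesian Cramér–Rao bound. An estimator based on the debate alone generally falls short of this bound. Attaining it requires evaluating the score at the true $q$, which is what the two reports make possible.

When $\kappa>0$, the best probability of a debate for a given $f$ is $\min\{1,|f'|/\sqrt{\kappa I}\}$. The candidates' reports then also indicate when a debate is needed.

The bound can be severe. Let $\kappa=0$, let $q$ be uniform on $(-\frac\pi2,\frac\pi2)$, and consider a win-lose debate with $\theta_2=(1+\sin q)/2$, so that $I=1$. The prior variance is about 0.822 and the silent debate lowers the error to $\pi^2/12-4/\pi^2\approx0.417$. The minimizer in (6) is $f(q)=q-\sinh q/\cosh(\pi/2)$, with value $1-\frac2\pi\tanh\frac\pi2\approx0.416$.

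## 4. A voter who cannot commit

We now return to the Bayesian voter. We first allow a mediator to control everything she observes, including whether a debate was held and what its result was.

***Proposition 4*** *Let the voter be Bayesian. A feasible outcome is a limit outcome if and only if it satisfies the score equation and:*

(7) $x=G(E[q|x])$ *almost surely.*

The approximating equilibria are exact for the voter as well as for the candidates. Noisy reports cause small errors in the mediator's statements, and the voter corrects for them. The mediator offsets the effect of these corrections on the candidates' incentives by means of a rare debate behind closed doors.

Presidential debates are normally public. The next result determines when announcements can be informative in that case.

***Proposition 5*** *Let the voter be Bayesian, and consider procedures in which the debate is always held and its result is public.*

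*(i) If $\tau_1,\dots,\tau_n$ are constant multiples of one another, then $m-M_s\to0$ in probability along every sequence of procedures and equilibria with $\delta\downarrow0$.*

*(ii) Otherwise there is $d>0$ such that, for all sufficiently small $\delta>0$, some mediated procedure has an equilibrium in which $|m-M_s|\geq d$ with probability one.*

Case (ii) applies, for instance, whenever $Q=(q_-,q_+)$ is bounded and $p$ and all the $\theta_s$ have positive finite limits at both ends. Indeed, $\tau_n/\tau_1$ then tends to $(M_n-q_-)/(M_1-q_-)>1$ at the lower end and to $(q_+-M_n)/(q_+-M_1)<1$ at the upper end. In every such win-lose debate, a sufficiently well-informed incumbent overturns Lemma 1(i).

## 5. Conclusion

When the incumbent knows the gap in quality almost exactly, one equation describes the limits that the candidates' incentives place on any procedure. Their announcements can be informative, but the extent to which better candidates win more often is bounded by the Fisher information of the debates that are actually held. The same analysis applies to an arbitrator who divides a sum between two risk-neutral parties on the basis of noisy evidence.

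We have assumed a one-dimensional gap and candidates who cannot deliberately lose a debate. We leave open the characterization for a fixed positive $\delta$, the scope of unmediated communication, and whether the condition on the characteristic function can be dropped.

## Appendix

A *rule* $P$ assigns a lottery over plans to each $q$. Every feasible outcome is generated by a rule: hold the debate with probability $\rho(q)$, and draw the entries of the plan from the conditional distributions of $x$ given $(q,s)$. Let $z(q)$ be the mean vector under $P(q)$. Since $\sum_s\theta_s'=0$, we have:

(8) $u=\theta\cdot z$ and $E[x\sigma_s|q]=\theta'\cdot z$.

The score equation thus reads $(\theta\cdot z)'=\theta'\cdot z$. It is equivalent to:

(9) $E\left[x\,\dfrac{\psi'(q)+\psi(q)\sigma_s(q)}{p(q)}\right]=\displaystyle\int(\psi'u+\psi\,\theta'\cdot z)dq=0$ for all $\psi\in C_c^1(Q)$.

The integrand on the left is bounded and continuous in $(q,s,x)$.

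**Proof of Lemma 1(i):** Let $z(q)$ be the mean vector produced by type $q$'s strategy. Any type can obtain it by imitation. Hence, for all $q<q'$ outside a null set,

$$\theta(q)\cdot(z(q')-z(q))\leq0\leq\theta(q')\cdot(z(q')-z(q)).$$

These are two values of an affine function of $\theta_2$. That function is therefore nondecreasing, and it is nonpositive at $\theta_2=0$. It follows that $z_1$ is nonincreasing, and so

$$\mathrm{Cov}(G(m),m|s=1)=\mathrm{Cov}(x,q|s=1)\leq0.$$

Since $G$ is strictly increasing on $Q$, $m=M_1$ after a loss. Thus $z_1$ is constant, and the incentive constraints make $z_2$ constant too. The covariance after a win is then zero, which gives $m=M_2$. QED

**Proof of Lemma 1(ii):** Each candidate publicly names a number in $Q$. If the numbers agree, the voter believes them and there is no debate. Otherwise the debate is held, and she believes that $q=\frac12$ if the challenger wins and $q=-\frac12$ if she loses. Truth-telling and every unilateral lie give the challenger the same winning probability, $\frac12+q$. QED

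**Proof of Proposition 1, necessity:** Take a sequence of equilibria with $\delta\downarrow0$ whose outcomes converge. Let $Z_\delta(r,t)$ be the mean vector when the challenger plays as type $r$ and the incumbent as type $t$. Write $\varphi_\delta(y)=\varphi(y/\delta)/\delta$ and define

$$X_\delta(q,\eta)=\theta(q)\cdot Z_\delta(q,q+\delta\eta),\qquad z_\delta(q)=\int Z_\delta(q,q+\delta\eta)\varphi(\eta)d\eta.$$

Since $0\leq X_\delta\leq1$, we may pass to a subsequence along which $X_\delta$ converges weak* to some $X\in L^\infty(Q\times\mathbb R)$.

*Step 1.* We claim that for every $\alpha\in C_c(Q)$ the function $Y_\alpha(\eta)=\int\alpha(q)p(q)X(q,\eta)dq$ is almost everywhere constant. It suffices to treat $\alpha\geq0$. Fix $h\in\mathbb R$.

For small $\delta$, each challenger type $q$ in the support of $\alpha$ can imitate type $q-\delta h$. Integrating her incentive constraint against $\alpha p$ and changing variables gives

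$$\iint(\alpha p\theta)(q+\delta h)\cdot Z_\delta(q,q+\delta\eta)\,\varphi(\eta-h)\,d\eta\,dq\leq\iint\alpha pX_\delta\varphi\,d\eta\,dq.$$

Since $\alpha p\theta$ is continuous with compact support, the limit is $\int Y_\alpha(\eta)\varphi(\eta-h)d\eta\leq\int Y_\alpha\varphi$.

Each incumbent type $t$ can imitate type $t+\delta h$. Weighting her constraint by $\alpha(t)$ gives

$$\iint\alpha(q+\delta\eta)p(q)\left[X_\delta(q,\eta+h)-X_\delta(q,\eta)\right]\varphi(\eta)\,d\eta\,dq\geq0.$$

By dominated convergence, replacing $\alpha(q+\delta\eta)$ by $\alpha(q)$ changes this by $o(1)$. The limit is the reverse of the previous inequality.

Thus the bounded function $Y_\alpha-\int Y_\alpha\varphi$ is orthogonal to all translates of $\varphi$. By Wiener's (1932) theorem, the translates of an integrable function whose Fourier transform has no real zero span a dense subspace of $L^1(\mathbb R)$. The claim follows.

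*Step 2.* Challenger type $q$ obtains $\theta(q)\cdot\int Z_\delta(r,t)\varphi_\delta(t-q)dt$ by imitating type $r$. This is differentiable in $q$, with a derivative that is locally bounded uniformly in $r$. Its supremum $u_\delta(q)$ over $r$ is therefore locally Lipschitz. For almost all $q$ the supremum is attained at $r=q$. At such a point, if $u_\delta$ is differentiable, its derivative equals the partial derivative in $q$. Hence, almost everywhere:

(10) $u_\delta'=\theta'\cdot z_\delta-B_\delta$, where $B_\delta(q)=\delta^{-1}\int X_\delta(q,\eta)\varphi'(\eta)d\eta$.

For the incumbent, let

$$J(t)=\inf_v\int\theta(q)\cdot Z_\delta(q,v)\,p(q)\varphi_\delta(t-q)dq.$$

This is Lipschitz because $\varphi'$ is bounded. The infimum is attained at $v=t$ for Lebesgue almost all $t$, and trivially so where the density of $t$ is zero. The same reasoning gives $J'(t)=\int\theta(q)\cdot Z_\delta(q,t)p(q)\varphi_\delta'(t-q)dq$ almost everywhere.

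Let $\lambda\in C_c^1(Q)$. Substituting $t=q+\delta\eta$ in the identity $\int(\lambda'J+\lambda J')dt=0$ yields

$$\int p\lambda B_\delta\,dq=-\iint pX_\delta\left[\lambda'(q+\delta\eta)\varphi(\eta)+\frac{\lambda(q+\delta\eta)-\lambda(q)}{\delta}\varphi'(\eta)\right]d\eta\,dq.$$

The bracket converges pointwise to $\lambda'(q)(\eta\varphi(\eta))'$, and is bounded in absolute value by $(\varphi+|\eta\varphi'|)\sup|\lambda'|$. Its product with $p$ thus converges in $L^1$. Therefore

$$\int p\lambda B_\delta\,dq\to-\int Y_{\lambda'}(\eta)\,(\eta\varphi(\eta))'d\eta.$$

Since $(\eta\varphi)'$ is integrable, $\eta\varphi$ has limits at $\pm\infty$. These limits are zero because $\varphi$ is integrable. By Step 1, the last integral therefore vanishes.

*Step 3.* Given $\psi\in C_c^1(Q)$, take $\lambda=\psi/p$. By (10),

$$\int(\psi'u_\delta+\psi\,\theta'\cdot z_\delta)dq=\int p\lambda B_\delta\,dq\to0.$$

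Hence the limit outcome satisfies (9). QED

**Proof of Proposition 1, sufficiency and part (ii):** Given a compact interval $[a,b]\subset Q$ with $a<b$, a hat denotes projection onto it. Call a rule $P^*$, with mean vector $z^*$, *regular* if for some such interval and some $\gamma,L>0$:

- $P^*(q)=P^*(\hat q)$, and $P^*$ is weakly continuous;
- each coordinate of $z^*$ lies in $[\gamma,1-\gamma]$ and has Lipschitz constant $L$;
- $U=\theta\cdot z^*$ is continuously differentiable, with $U'=\theta'\cdot z^*$.

*Step 1: approximation by regular rules.* Let the rule $P$ generate an outcome that satisfies (3). For small $h>0$ and $q\in[a,b]$, let $P^h(q)=h^{-1}\int_q^{q+h}P(y)dy$. Its mean vector $z^h$ is Lipschitz. Define

$$e_h(q)=\theta(q)\cdot z^h(q)-u(a)-\int_a^q\theta'\cdot z^h.$$

The first term differs by $O(h)$ from the average of $u$ over $[q,q+h]$, and $z^h\to z$ in $L^1[a,b]$. By (3) and (8), $e_h\to0$ uniformly on $[a,b]$.

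Fix $\gamma\in(0,1/4)$, put $e=(1-4\gamma)e_h$, and take $h$ so small that $|e|\leq\gamma$. For $q\in[a,b]$, let $P^*(q)$ follow $P^h(q)$ with probability $1-4\gamma$. Otherwise it holds no debate, setting $x=1$ with overall probability $2\gamma-e(q)$ and $x=0$ with overall probability $2\gamma+e(q)$. Extend it to $Q$ by projection.

The coordinates of $z^*$ are $(1-4\gamma)z_s^h+2\gamma-e\in[\gamma,1-\gamma]$. On $[a,b]$,

$$U(q)=2\gamma+(1-4\gamma)\left[u(a)+\int_a^q\theta'\cdot z^h\right],$$

so $U'=\theta'\cdot z^*$ there. The same identity holds outside $[a,b]$, where $z^*$ is locally constant. Thus $P^*$ is regular.

By Lebesgue's differentiation theorem, $P^h(q)\to P(q)$ weakly for almost all $q$. Taking $[a,b]$ large, then $\gamma$ small, and then $h$ small therefore brings the outcome of $P^*$ arbitrarily close to that of $P$. It also brings $U(q)$ arbitrarily close to $u(q)$ in probability.

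*Step 2: the procedure.* Fix any regular rule. For $y\in Q$, let $T^+(y)$ be the vector of the form $(0,\dots,0,\xi,1,\dots,1)$, with $\xi\in[0,1]$, that satisfies $\theta(y)\cdot T^+(y)=U(y)$. Define $T^-(y)$ in the same way using the form $(1,\dots,1,\xi,0,\dots,0)$. Both vectors are unique and continuous in $y$.

The challenger reports $r\in[a,b]$ and the incumbent reports $v\in[a,b]$. Let

$$y=(r+v)/2,\qquad\beta=\min\{1,L|r-v|/\gamma\}.$$

With probability $1-\beta$, a plan is drawn from $P^*(y)$. With probability $\beta$, the debate is held with the vector $T=T^+(y)$ if $r>v$, and $T=T^-(y)$ if $r<v$. The mean vector $Z(r,v)=(1-\beta)z^*(y)+\beta T$ is continuous on $[a,b]^2$.

Let $\Gamma(r,v,q)=\theta(q)\cdot Z(r,v)-U(q)$, so that $\Gamma(\hat q,\hat q,q)=0$. We claim that:

(11) $\Gamma(\hat q,v,q)>0$ for $v\neq\hat q$, and $\Gamma(r,\hat q,q)<0$ for $r\neq\hat q$.

Fix $r>v$, and let $q$ range over the interval $\{q\in Q:v\leq\hat q\leq r\}$. Put

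$$\Delta(q)=Z(r,v)-z^*(q)=\beta(T-z^*(q))+(1-\beta)(z^*(y)-z^*(q)).$$

The second term is zero if $\beta=1$. Otherwise its coordinates are at most $L|r-v|/2=\beta\gamma/2$ in absolute value. If $k$ is the position of $\xi$ in $T$, it follows that $\Delta_s<0$ for $s<k$ and $\Delta_s>0$ for $s>k$. By regularity and (1):

(12) $\dfrac{\partial\Gamma}{\partial q}-\sigma_k\Gamma=\displaystyle\sum_s\theta_s(\sigma_s-\sigma_k)\Delta_s>0$.

Thus $\Gamma/\theta_k$ is strictly increasing in $q$ on this interval, and it vanishes at $q=y$. If $\hat q=r$, then $q>y$ and $\Gamma>0$. If $\hat q=v$, then $q<y$ and $\Gamma<0$. For $r<v$ the inequality in (12) is reversed, and so are the positions of $r$ and $v$ relative to $y$. This proves (11).

*Step 3: its equilibria.* Milgrom and Weber (1985, Theorem 1) show that a Bayesian game has a mixed equilibrium under the following conditions: the type spaces are Polish, the action sets are compact metric spaces, payoffs are bounded and equicontinuous in actions, and the type distribution is absolutely continuous with respect to the product of its marginals. All of these hold here for $\delta>0$.

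Let $R$ and $V$ be the random reports in any equilibrium. The challenger could report $\hat q$ and the incumbent could report $\hat t$. Therefore

$$E\Gamma(\hat q,V,q)\leq E\Gamma(R,V,q)\leq E\Gamma(R,\hat t,q)\leq E\Gamma(R,\hat q,q)+o(1).$$

The error is uniform over equilibria, because $Z$ is uniformly continuous and $|\hat t-\hat q|\leq\delta|\eta|$. By (11), both $\Gamma(\hat q,V,q)$ and $\Gamma(R,\hat q,q)$ tend to zero in $L^1$.

For each $q$, continuity and (11) keep these quantities away from zero when the report is bounded away from $\hat q$. Hence $R-\hat q$ and $V-\hat q$ tend to zero in probability along every sequence of equilibria. The same then holds for $\beta$ and $y-\hat q$, so the outcomes converge to that of $P^*$. Together with Step 1, this proves part (ii) and sufficiency. QED

The next lemma is used for Propositions 2 and 5. Call $w:Q\to\mathbb R^n$ a *variation* if it has a continuous, compactly supported derivative with $\theta\cdot w'=0$. For bounded measurable $z$, define

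$$K_s(z)=\int(q-M_s)p\,\theta_sz_s\,dq.$$

***Lemma 2*** *Let $\omega\in\mathbb R^n$.*

*(i) If $\omega_s\tau_s$ does not depend on $s$, then $\omega\cdot K(z)=0$ for the mean vector $z$ of every rule whose outcome satisfies (3).*

*(ii) If $\omega\cdot K(w)=0$ for every variation $w$, then $\omega_s\tau_s$ does not depend on $s$.*

**Proof of Lemma 2:** Let $A_s=p\theta_s\tau_s$. This function vanishes at both ends of $Q$, and $A_s'=-(q-M_s)p\theta_s$.

In (i), put $\psi=\sum_s\omega_sA_s$, so that $\omega_sA_s=\psi\theta_s$. Then

$$\omega\cdot K(z)=-\int(\psi\theta)'\cdot z=-\int(\psi u)'=0.$$

In (ii), integration by parts gives $K_s(w)=\int A_sw_s'$. For $i\neq j$ and $\alpha\in C_c(Q)$, take $w_i'=\alpha/\theta_i$ and $w_j'=-\alpha/\theta_j$, with all other coordinates zero. Then $\int\alpha p\,(\omega_i\tau_i-\omega_j\tau_j)=0$ for every $\alpha$, which proves the claim. QED

**Proof of Proposition 2(i):** The distribution of $q$ is fixed and has a finite mean. Hence the feasible outcomes form a weakly compact set on which the expected payoff is continuous. By (9), the outcomes that satisfy the score equation form a closed subset, so the maximum exists. Proposition 1(i) gives $\limsup W(\delta)\leq W^*$, and Proposition 1(ii) gives $\liminf W(\delta)\geq W^*$. QED

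**Proof of Proposition 2(ii):** The silent debate satisfies (3), so $W_S\leq W^*$.

Take an outcome that attains $W^*$. If its $u$ were constant, Jensen's inequality would bound its payoff by that of an uninformed voter. That payoff is below $W_S$ because $G(M_1)\neq G(M_n)$. So $u$ is not constant, and by (4), $\mathrm{Var}(x|q)>0$ with positive probability. Strict convexity of $c$ gives $E[qu-c(u)]>W^*$. By Step 1 of the sufficiency proof, some regular rule has $E[qU-c(U)]>W^*$.

At $\delta=0$, let both candidates report numbers in $Q$. If both report $r$, hold no debate and set $x=U(r)$. Otherwise hold the debate with the vector $T$ of Step 2. With $\beta=1$, the argument using (12) applies to any $r\neq v$ in $Q$. It gives $\theta(r)\cdot T>U(r)$ and $\theta(v)\cdot T<U(v)$. Truth-telling is therefore an equilibrium, and $W(0)\geq E[qU-c(U)]>W^*$. QED

**Proof of Proposition 2(iii):** Suppose the kernels coincide, and take any rule whose outcome satisfies (3). Draw a result $\tilde s$ from $\theta(q)$ whether or not the debate is held, and use it as the result if it is. Lemma 2(i), with $\omega=(1,\dots,1)$, gives $E[(q-M_{\tilde s})x]=0$. The payoff is therefore

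$$E[M_{\tilde s}x-c(x)]\leq E\max_{x'\in[0,1]}[M_{\tilde s}x'-c(x')]=W_S.$$

If the kernels do not coincide, Lemma 2(ii) provides a variation $w$ with $\sum_sK_s(w)>0$. Always hold the debate and set $x=G(M_s)+\chi w_s(q)$. For small $\chi$, this outcome is feasible and satisfies (3). Since $c'(G(M_s))=M_s$, the derivative of its payoff at $\chi=0$ is $\sum_sK_s(w)>0$. Hence $W^*>W_S$. QED

**Proof of Proposition 3:** As in Proposition 2(i), the inner limit is the minimum loss over feasible outcomes that satisfy (3). Since $m$ is affine in $x$, equation (3) says that $f=E[m|q]$ satisfies $f'=E[m\sigma_s|q]$. Thus $\mathrm{Var}(m|q)\geq f'^2/(\rho I)$. This shows that the inner limit is at least the right-hand side of (6), for every $\Lambda$.

Conversely, suppose first that $f$ is Lipschitz and that $f'$ vanishes outside a compact subset of $Q$. Let $\rho=\min\{1,|f'|/\sqrt{\kappa I}\}$, or $\rho=1$ if $\kappa=0$. This choice minimizes the integrand. Hold the debate with probability $\rho(q)$ and set

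$$m=f(q)+\frac{f'(q)\sigma_s(q)}{\rho(q)I(q)}.$$

Then $E[m|q]=f$, $E[m\sigma_s|q]=f'$ and $\mathrm{Var}(m|q)=f'^2/(\rho I)$. Since $|f'|/\rho\leq\max\{|f'|,\sqrt{\kappa I}\}$, the cutoff is bounded. The outcome is therefore feasible for all large $\Lambda$, and its loss is the integral in (6).

Such functions $f$ suffice for the infimum. Given any $f$, first project its values onto the closure of $Q$, which does not increase $|f-q|$. Then replace it by $f(a)+\int_a^{\hat q}f'\mathbf 1_{\{|f'|\leq N\}}$. Neither operation increases $|f'|$. As $N\to\infty$ and then $[a,b]$ expands to $Q$, the effect of the second operation on $\int(f-q)^2p$ vanishes by bounded convergence. QED

**Proof of Proposition 4, necessity:** Fixing the voter's equilibrium strategy gives a procedure with a committed voter. Thus (3) follows from Proposition 1.

The equilibrium cutoffs are conditional expectations of $q$, so they are uniformly integrable. Along a subsequence, $(q,s,m)$ converges in distribution. The identities $E[(q-m)\alpha(m)]=0$, for bounded continuous $\alpha$, pass to the limit. In the limit, therefore, $m=E[q|m]\in Q$ and $x=G(m)$. Since $G$ is injective on $Q$, (7) follows. QED

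**Proof of Proposition 4, sufficiency:** Let the feasible outcome $\mu$ satisfy (3) and (7), and let $[x_-,x_+]$ be the closure of $G(Q)$. By an affine change of scale, the construction in Proposition 1 can be carried out with $[x_-,x_+]$ in place of $[0,1]$. It gives a procedure with mean vector $Z$ and equilibrium reports $(R,V)$. We can make its outcome as close to $\mu$, and $R$ as close to $q$ in probability, as we wish.

Define a reference grading of the debate as follows. The grade is "high" with probability $g_s$ and "low" otherwise, where $g_n=2/3$ and $g_s=1/3$ for $s<n$. The expectations of $q$ given the two grades satisfy $m_H>m_L$. Put $x_H=G(m_H)$ and $x_L=G(m_L)$.

Fix a small $\zeta>0$. Partition $[x_-,x_+]$ into finitely many intervals, called bins, of positive length at most $\zeta$. Choose the dividing points so that none is an atom of $x$ under $\mu$. The mediator collects the reports confidentially and then randomizes as follows:

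(a) With probability $1-\zeta-\sqrt\zeta$, she runs the above procedure and announces the bin that contains its $x$.

(b) With probability $\zeta$, she holds no debate and announces the bin that contains $G(r)$.

(c) With probability $\sqrt\zeta$, she holds the debate and announces a grade, using probabilities specified below.

The voter observes only the announcement. Let $x_j$ be her best response to bin $j$ when the reports are $(R,V)$.

As the approximation improves, the distribution of $q$ and the announced bin converges to a mixture of those generated by $\mu$ and by $(q,G(q))$. In this mixture every bin has positive probability. By (7), the expectation of $q$ given a bin lies in the preimage of that bin under $G$. Uniform integrability of $q$ gives convergence of these expectations. We may therefore assume that $|x_j-x|\leq2\zeta$ for every bin $j$ and every $x$ in it.

Branches (a) and (b) then contribute $(1-\zeta-\sqrt\zeta)Z(r,v)+D(r,v)$ to the mean vector, where $|D_s(r,v)|\leq3\zeta$ for all $r,v,s$. Put

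$$\tilde D=\frac{D}{\sqrt\zeta\,(x_H-x_L)}.$$

In branch (c), announce "high" with probability $g_s+\nu_s-\tilde D_s(r,v)$. The constants $\nu_s$ are chosen so that, within this branch,

$$E[\nu_s]=E[\tilde D_s(R,V)],\qquad E[q\nu_s]=E[q\tilde D_s(R,V)].$$

Because $M_1\neq M_n$, these two linear equations have a solution in which only $\nu_1$ and $\nu_n$ may be nonzero. Both $\nu$ and $\tilde D$ are $O(\sqrt\zeta)$, with constants that depend only on $p$, $\theta$ and $G$. The grading probabilities therefore lie in $[0,1]$ for small $\zeta$.

By the two equations, the voter's expectations after the grades are exactly $m_H$ and $m_L$. Given her responses, coordinate $s$ of the total mean vector is

$$(1-\zeta-\sqrt\zeta)Z_s(r,v)+\sqrt\zeta\left[x_L+(x_H-x_L)(g_s+\nu_s)\right].$$

The second term does not depend on the reports, so $(R,V)$ remains an equilibrium. In branch (a), the outcome differs from that of the original procedure only by a change of at most $2\zeta$ in $x$. Letting $\zeta\to0$ as the approximation improves completes the proof. QED

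**Proof of Proposition 5(i):** Choose $\omega_s>0$ such that $\omega_s\tau_s$ does not depend on $s$. Since the voter sees $s$, every equilibrium satisfies

$$E[\omega_s(q-M_s)x]=E[\omega_s(m-M_s)(G(m)-G(M_s))].$$

Along any subsequence whose outcomes converge, the left-hand side tends to zero by Proposition 1 and Lemma 2(i). By compactness, it tends to zero along the whole sequence. The integrand on the right is nonnegative, and it is bounded away from zero when $|m-M_s|$ is. Hence $m-M_s\to0$ in probability. QED

**Proof of Proposition 5(ii):** The vectors $K(w)$, as $w$ ranges over the variations, form a subspace of $\mathbb R^n$. Suppose a nonzero $\omega$ were orthogonal to it. By Lemma 2(ii), $\omega_s\tau_s$ would not depend on $s$. Since the kernels are positive, every $\omega_s$ would be nonzero and the kernels would be proportional. The subspace is therefore all of $\mathbb R^n$.

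Choose a variation with $K_s(w)>0$ and $|w_s|\leq1/4$ for all $s$. Always holding the debate with $z_s^*=\frac12+w_s$ is a regular rule. Let $Z$ be the mean vector of the associated procedure in Proposition 1, and let $(R,V)$ be equilibrium reports. As $\delta\downarrow0$,

$$C_s:=\mathrm{Cov}(Z_s(R,V),q\,|\,s)\to K_s(w)/\Pr(s)>0.$$

Now let a mediator collect the reports confidentially and let the debate be held in public. After result $s$, she says "up" with probability

$$\tfrac12+\alpha_s\left(Z_s(r,v)-E[Z_s(R,V)|s]\right),\qquad0<\alpha_s\leq\tfrac12,$$

and "down" otherwise. Under $(R,V)$ the two comments are equally likely, and the voter's expectations are $M_s\pm2\alpha_sC_s$. The challenger's expected winning probability after result $s$ is thus a constant, independent of the reports, plus

$$\alpha_s\left[G(M_s+2\alpha_sC_s)-G(M_s-2\alpha_sC_s)\right]Z_s(r,v).$$

The coefficient of $Z_s$ is continuous in $\alpha_s$ and vanishes at $\alpha_s=0$. At $\alpha_s=\frac12$ it exceeds some $\chi>0$ that is independent of $s$ and of small $\delta$. Choose each $\alpha_s$ so that the coefficient equals $\chi$.

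The mean vector is then $\chi Z(r,v)$ plus a constant vector, so $(R,V)$ remains an equilibrium. Since the bracket is at most one, $\alpha_s\geq\chi$. Hence $|m-M_s|\geq2\chi\min_sC_s$, which is bounded away from zero for small $\delta$. QED
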